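# Identifiability up to reflections and efficient estimation for mixtures of symmetric components with affinely independent centers and nonvanishing characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite mixtures in $\mathbb R^d$ in which every component has its own unknown shape. The shapes are centrally symmetric with nonvanishing characteristic functions, and the centers are affinely independent. No separation is required. We show that the number of components is identifiable, and that the centers and proportions are determined up to finitely many alternatives, all obtained by reflecting centers through one another. This ambiguity can occur, and it disappears under a condition on either the geometry of the centers or the shapes. Without affine independence, a continuum of proportions can give the same mixture. Under either uniqueness condition, moment conditions and a mild lower bound on the characteristic functions, we estimate the number of components consistently and the centers and proportions at the root-$n$ rate. For positive, continuously differentiable densities with finite Fisher information and fourth moments, we attain the semiparametric efficiency bound without estimating any density.

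**Keywords and phrases:** Central symmetry, efficiency, estimating equations, identifiability, mixture models.

## 1. Introduction

A finite mixture with unrestricted components is not identifiable, and much work has gone into finding weak restrictions that make it so. Symmetry is one of the most natural. It has mainly been used in two models, both surveyed by Xiang, Yao and Yang (2019).

The first is the location mixture
$$g(x)=\sum_{j=1}^J p_j\,\eta(x-\mu_j),\tag{1.1}$$
where $\eta$ is an unknown symmetric density. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) studied its identifiability on the line for $J\le3$. Butucea and Vandekerkhove (2014) gave root-$n$ Fourier estimators.

The second is
$$g(x)=(1-p)f(x;\alpha)+p\,\eta(x-\mu),\tag{1.2}$$
where $f$ is known or parametric (Bordes, Delmas and Vandekerkhove, 2006; Hohmann and Holzmann, 2013). Here a function that is odd about $\mu$ eliminates $\eta$. Maiboroda and Sugakova (2011) used this fact when $f$ is known. Ma and Yao (2015) developed it into estimators that are valid under any working model for $\eta$, and derived the efficient score. They asked whether the method extends to other semiparametric mixtures.

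Both models contain only one unknown shape. In this article every component has its own:
$$G=\sum_{j=1}^J p_j\,H_j(\,\cdot-\mu_j)\quad\text{on }\mathbb R^d .\tag{1.3}$$
The proportions $p_j$ are positive and $J$ is unknown. Each distribution $H_j$ is invariant under $x\mapsto-x$, and its characteristic function $\phi_j$ has no zeros, so that $\phi_j>0$. A *representation* of $G$ always means one with these properties.

The condition on $\phi_j$ is the usual one in deconvolution. It holds for all symmetric infinitely divisible laws and all normal scale mixtures. Some condition of this kind is needed, since the average of two translates of a symmetric law is again symmetric.

Other multivariate mixture models use independent coordinates (Hall and Zhou, 2003; Allman, Matias and Rhodes, 2009), separation (Aragam et al., 2020), or elliptical structure (Holzmann, Munk and Gneiting, 2006; Teng et al., 2026). We assume none of these. We require instead that the centers be affinely independent, which is the generic situation when $J\le d+1$.

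Our main result describes exactly which two such sets of centers can represent the same distribution. To our knowledge, no such description has been published. The main difficulty arises for $J\ge3$, where the shapes themselves need not be identifiable and cannot be recovered by inverting the mixture. We reduce the problem to a system of sign conditions on sines, and classify the systems that have only trivial solutions. The proof combines a minimization argument in the spirit of Bang's (1951) plank lemma with the rescaling of Barthe (1998) and Forster (2002).

Section 2 treats identifiability. Section 3 constructs root-$n$ estimators, and Section 4 relates them to existing ones. Section 5 establishes efficiency, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Identifiability

Call $\mu=(\mu_1,\dots,\mu_J)$ a *simplex* if its points are affinely independent. We begin with an ambiguity that is present even for simplices.

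**Example 1.** Let $J=3$, $y=2\mu_2-\mu_3$ and $\mu_3'=2\mu_1-y=\mu_3+2(\mu_1-\mu_2)$. For a symmetric density $\eta$,
$$\eta(x-\mu_3)=\eta(x-\mu_3')+\{\eta(x-\mu_3)+\eta(x-y)\}-\{\eta(x-y)+\eta(x-\mu_3')\}.$$
The first bracket is symmetric about $\mu_2$ and the second about $\mu_1$, so they can be absorbed into the other two components.

Suppose all three shapes equal a product Laplace density of sufficiently large scale, and $p_1,p_2>2p_3$. The modified components then have positive densities and positive characteristic functions. The mixture has a second representation, with centers $(\mu_1,\mu_2,\mu_3')$ and proportions $(p_1-2p_3,\ p_2+2p_3,\ p_3)$.

This operation can be repeated. Call $\mu'$ a *shear* of $\mu$ if, after suitably numbering both,
$$\mu_j'=\mu_j+2\sum_{i<j}k_{ji}\mu_i,\qquad k_{ji}\in\mathbb Z,\quad\sum_{i<j}k_{ji}=0.\tag{2.1}$$
Thus each center is reflected an even number of times through earlier centers. Equivalently, $\mu_j'=\sum_iM_{ji}\mu_i$, where $M$ is lower triangular with unit diagonal, even integer entries below the diagonal, and row sums one. The relation is symmetric, because $M^{-1}$ has the same form. A shear is *nontrivial* if $M\ne I$, which requires $J\ge3$.

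Shears turn out to be the only ambiguity.

**Theorem 1.** *Let $G$ have a representation (1.3) whose centers form a simplex $\mu$. Consider a second representation, with $J'$ components, centers $\mu'$ and proportions $p'$.*

1. *Whatever the configuration $\mu'$, we have $J'\ge J$.*
2. *If $\mu'$ is a simplex, then $J'=J$, $\mu'$ is a shear of $\mu$, and $p=M^{\mathrm T}p'$. For a given $G$, only finitely many such pairs $(\mu',p')$ occur.*

*Conversely, for every simplex $\mu$ and every shear $\mu'$ of it, some distribution has representations with both sets of centers.*

The theorem requires no moments, densities or separation, and it excludes no parameter values.

There are two simple ways to remove the ambiguity. The first is geometric. Call a simplex *reduced* if $\sum_{i<j}|\mu_i-\mu_j|^2$ is strictly smaller than for each of its nontrivial shears. This property is scale invariant and does not involve the shapes. It holds for every acute triangle. For any $J$, it holds if
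$$a|c|^2\le\Big|\sum_jc_j\mu_j\Big|^2\le b|c|^2\quad\text{whenever }\sum_jc_j=0,\qquad\text{with }0<a\le b<3a.\tag{2.2}$$

The second places no restriction on the simplex. It is the following condition.

**(N)** For all $i\ne j$, the set $\{t:p_i\phi_i(t)\le2p_j\phi_j(t)\}$ contains balls of arbitrarily large radius.

**Corollary 1.** *Let $G$ have a representation on a simplex $\mu$.*

1. *If $\mu$ is reduced, then $(\mu,p)$ is unique, up to numbering, among representations on reduced simplices.*
2. *If (N) holds, then $(\mu,p)$ is unique, up to numbering, among representations on all simplices.*

Condition (N) holds for normal components whose covariance matrices have indefinite pairwise differences. It also holds when the true shapes coincide and $\max p_j\le2\min p_j$. Example 1 shows that the constant 2 cannot be increased. In both cases the competing shapes range over the whole class allowed in (1.3).

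The next result marks the limits of identifiability.

**Proposition 1.** *For any affinely dependent centers, some mixture (1.3) has a continuum of representations with these centers and different proportions. For any simplex with $J\ge3$, some mixture has a continuum of representations with the same centers and proportions but different shapes.*

## 3. Semiparametric estimators and their properties

### 3.1. General estimating functions

Let $X_1,\dots,X_n$ be a sample from (1.3), where $\mu$ is a simplex. If an integrable function $a$ satisfies
$$a(2\mu_j-x)=-a(x),\qquad j=1,\dots,J,\tag{3.1}$$
then $E\,a(X)=0$, whatever the shapes and proportions.

Composing two reflections shows that $a$ must be periodic with respect to
$$\mathcal L=\Big\{2\sum_jk_j\mu_j:\ k\in\mathbb Z^J,\ \sum_jk_j=0\Big\}.$$
This group is discrete because $\mu$ is a simplex. Modulo $\mathcal L$ all $J$ reflections coincide, so (3.1) amounts to a single oddness condition on $\mathbb R^d/\mathcal L$.

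### 3.2. A specific family

Let $\lambda(x;\mu)\in\mathbb R^J$ be the barycentric coordinates of the orthogonal projection of $x$ on the affine hull of $\mu$. Let $z(x;\mu)=x-\sum_j\lambda_j(x;\mu)\mu_j$ be the residual. Both are affine in $x$ and smooth in $\mu$.

For each $J$, list the elements of $\mathbb Z^J\times\mathbb Q^d$ as $(k^{(l)},s^{(l)})$, $l\ge1$, allowing repetitions so that $|k^{(l)}|+|s^{(l)}|\le l$. The functions
$$h_l(x;\mu)=\sin\{\pi k^{(l)\mathrm T}\lambda(x;\mu)+s^{(l)\mathrm T}z(x;\mu)\}\tag{3.2}$$
satisfy (3.1). If $E|X|<\infty$, the proportions satisfy $p=\lambda(EX;\mu)$.

The equations $Eh_l=0$ determine $\mu$ locally. To locate it globally, and to determine $J$, we also use the positivity of the $\phi_j$. Put
$$\kappa_K(t)=\exp\{-K(1+|t|)^K\},\qquad Z_K(t;\nu)=\Big\{\sum_jr_je^{it^{\mathrm T}\nu_j}:\ \kappa_K(t)\le r_j\le1\Big\}.$$
For a simplex $\nu$ and a distribution $F$ with characteristic function $\psi_F$, define
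$$D_K(\nu;F)=\int\operatorname{dist}\{\psi_F(t),Z_K(t;\nu)\}\,\omega(t)\,dt+\sum_{l\ge1}2^{-l}\Big|\int h_l(x;\nu)\,dF(x)\Big|,$$
where $\omega$ is the standard normal density on $\mathbb R^d$.

Let $\mathcal B$ be either the set of all simplices or the set of reduced simplices, with any number of vertices from $1$ to $d+1$. Both sets are open. Write $\mathcal B$ as an increasing union of nonempty compact sets $\mathcal B_K$, and let $G_n$ be the empirical distribution.

**Step 1.** Let $\widehat K$ be the smallest $K\le n$ with $\min_{\mathcal B_K}D_K(\cdot\,;G_n)\le n^{-1/4}$. If there is none, take $\widehat K=n$.

**Step 2.** Let $\widetilde\mu$ minimize $D_{\widehat K}(\cdot\,;G_n)$ over $\mathcal B_{\widehat K}$, and let $\widehat J$ be its number of vertices.

**Step 3.** Put $\widetilde p=\lambda(\bar X;\widetilde\mu)$.

**Theorem 2.** *Assume (1.3), $\mu\in\mathcal B$, and condition C1 of Appendix A.4, which requires a finite mean and $\phi_j\ge\kappa_K$ for some unknown $K$. Then $\Pr(\widehat J=J)\to1$, and the distance from $\widetilde\mu$ to a fixed finite set of shears of $\mu$ is $O_p(n^{-1/2})$.*

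*Suppose further that $\mathcal B$ is the set of reduced simplices, or that (N) holds. Then, after renumbering, $\widetilde\mu-\mu=O_p(n^{-1/2})$. If also $E|X|^2<\infty$, then $\widetilde p-p=O_p(n^{-1/2})$.*

## 4. Relation to existing estimators

In (1.2), Ma and Yao (2015) remove one component by oddness and subtract the contribution of the other, which they compute from its parametric form. Condition (3.1) removes every component by oddness, so no parametric form is needed. Their method thus extends to (1.3). This includes (1.1) when the centers form a simplex and the characteristic function of $\eta$ has no zeros.

In (1.1), the phase of the characteristic function is free of $\eta$, up to sign, at every frequency. Butucea and Vandekerkhove (2014) build their contrast on this fact. It fails when the shapes differ, and (3.2) uses the frequencies at which it remains true.

## 5. Semiparametric efficient estimator

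Suppose that $H_j$ has density $\eta_j$, and let $g$ be the density of $G$. Let $\beta$ collect $\mu_1,\dots,\mu_J$ and $p_1,\dots,p_{J-1}$. Define
$$h_0(x;\beta)=\{\lambda_j(x;\mu)-p_j\}_{j<J},\qquad h=(h_0^{\mathrm T},h_1,\dots,h_L)^{\mathrm T},\qquad L=\lceil\log n\rceil .$$

We use a growing number of moment conditions, as in Newey (1988). Write $G_nf=\int f\,dG_n$, and let $\widetilde\beta$ be the estimator of Section 3. Put
$$\widehat A=G_n\,\partial h(\cdot\,;\widetilde\beta)/\partial\beta^{\mathrm T},\qquad\widehat B=G_n\,hh^{\mathrm T}(\cdot\,;\widetilde\beta)+L^{-1}I,$$
and
$$\widehat\beta=\widetilde\beta-(\widehat A^{\mathrm T}\widehat B^{-1}\widehat A)^{-1}\widehat A^{\mathrm T}\widehat B^{-1}G_nh(\cdot\,;\widetilde\beta).$$

**Theorem 3.** *Assume (1.3) with $\mu$ a simplex, and condition C2 of Appendix A.4, which requires positive continuously differentiable densities with finite Fisher information and fourth moments. Then the efficient score $S_{\rm eff}$ for $\beta$ has a nonsingular covariance matrix $\mathcal I$. When $p$ is also treated as a nuisance parameter, the efficient score for $\mu$ has blocks*
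$$\bar S_j(x)=-p_j\,\frac{\sum_{y\in\mathcal L}\nabla\eta_j(x+y-\mu_j)}{\sum_{y\in\mathcal L}g(x+y)}.\tag{5.1}$$
*If, in addition, all the assumptions of Theorem 2 hold, including one of its two uniqueness conditions, then*
$$\sqrt n(\widehat\beta-\beta)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_{\rm eff}(X_i)+o_p(1)\ \to\ N(0,\mathcal I^{-1})$$
*in distribution.*

**Remark 1.** If the $\eta_j$ in (5.1) are replaced throughout by symmetric working densities, the resulting function still satisfies (3.1). Whenever it is integrable, it is an unbiased estimating function, however poor the working model.

## 6. Discussion

For symmetric components with nonvanishing characteristic functions and affinely independent centers, the mixture determines the number of components. It also determines the centers and proportions up to the explicit ambiguity (2.1). Under the conditions of Theorem 3 they can be estimated efficiently, although the shapes need not be identifiable. Avoiding estimation of the shapes is a convenience in (1.2), and it becomes essential in (1.3).

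Our asymptotic results are pointwise. Estimation within the affine hull of the centers uses the $\phi_j$ at frequencies inversely proportional to the size of the simplex. The information can therefore be very small for smooth, heavily overlapping components. Step 2 is a nonconvex problem, and we have not studied its computational cost or its finite sample performance.

## Appendix

### A.1. Systems of sine inequalities

Let $E$ be a finite nonempty set and $U$ a linear subspace of $\mathbb R^E$. For $S\subset E$, let $\operatorname{rk}(S)$ be the dimension of $\{u|_S:u\in U\}$.

Call a vector $u$ *admissible* if $\sin\pi u_v\ge0$ for all $v$. Call $U$ *rigid* if every admissible vector in $U$ is integral. Call $U$ *sparse* if
$$|E|\le2\dim U\qquad\text{and}\qquad|S|<2\operatorname{rk}(S)\ \text{ for every nonempty proper }S\subset E.$$

**Lemma 1.** *If $U$ is sparse, there are weights $w_v>0$ with the following property. Let $P$ be the orthogonal projection on $U$ for the inner product $\sum_vw_vx_vy_v$. Then $P_{vv}=1/2$ for all $v$ if $|E|=2\dim U$, and $P_{vv}>1/2$ for all $v$ otherwise.*

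*Proof.* Let the rows of $V$ be a basis of $U$, and put $W=\operatorname{diag}(w)$. Then $P=V^{\mathrm T}(VWV^{\mathrm T})^{-1}VW$. By the Cauchy–Binet formula,
$$P_{vv}=\frac{\partial}{\partial\log w_v}\log\sum_T\det(V_T)^2\prod_{v'\in T}w_{v'},$$
where $T$ runs over the column bases of $V$.

Thus $(P_{vv})_v$ is the mean of the indicator vector $1_T$ in a finite exponential family. As $w$ varies, this mean covers the relative interior of the convex hull $\mathcal C$ of the vectors $1_T$ (Barndorff-Nielsen, 1978, Chapter 9).

By Edmonds (1971), the convex hull of the indicators of linearly independent sets of columns is
$$\Big\{x\ge0:\ \sum_{v\in S}x_v\le\operatorname{rk}(S)\text{ for all }S\Big\}.$$
The set $\mathcal C$ is its face $\sum_vx_v=\dim U$.

If $|E|=2\dim U$, the point $\frac12\mathbf 1$ lies on this face and satisfies the other nontrivial inequalities strictly. It is therefore in the relative interior of $\mathcal C$.

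Otherwise, $(\frac12+\epsilon)\mathbf 1$ is a convex combination of indicators of independent sets for some $\epsilon>0$. Extending these sets to bases gives a point of $\mathcal C$ with all coordinates above $1/2$. Nearby relative interior points have the same property. ∎

**Lemma 2.** *If $U$ is sparse, every translate $a+U$ contains an admissible vector. It contains a nonintegral one unless $|E|=2$ and $U$ is spanned by $(1,1)$ or $(1,-1)$.*

*Proof.* Let $\bar U$ be the smallest subspace containing $U$ that is defined by rational equations. It is also sparse. By Kronecker's theorem, the closure of $U+2\mathbb Z^E$ is $\bar U+2\mathbb Z^E$. Apply Lemma 1 to $\bar U$, and put $Q=I-P$.

Let $y$ have the least weighted norm in the closed set
$$Y=a-\tfrac12\mathbf 1+\bar U+2\mathbb Z^E.$$
Then $Qy=y$. The points $y\pm2Qe_v$ also belong to $Y$, so
$$0\le\|y\pm2Qe_v\|^2-\|y\|^2=4w_v(Q_{vv}\pm y_v).\tag{A.1}$$
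Hence $|y_v|\le Q_{vv}\le1/2$, and $y+\frac12\mathbf 1$ lies in $[0,1]^E$.

If $|E|<2\dim\bar U$, this point lies in the open cube. By density, $a+U$ contains a vector all of whose sines are positive, and we are done.

Otherwise $\bar U=U$ and $Q_{vv}=1/2$. Every minimizer $y$ then gives, modulo $2\mathbb Z^E$, an admissible vector in $a+U$.

Suppose that all these vectors are integral, so that every minimizer has all coordinates equal to $\pm1/2$. For each $v$, equality holds in (A.1) for one of the two signs, and this produces another minimizer. The difference of the two minimizers is $\pm2Qe_v$. Therefore every entry of $Q$ is $0$ or $\pm1/2$.

Since $Q$ is self-adjoint, $w_vQ_{vv'}=w_{v'}Q_{v'v}$. The entries $Q_{vv'}$ and $Q_{v'v}$ thus have the same sign and are equal. Since $Q^2=Q$,
$$\tfrac12=Q_{vv}=\sum_{v'}Q_{vv'}^2 .$$
Each row consequently has exactly one nonzero off-diagonal entry. So $Q$ is block diagonal, with blocks
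$$\frac12\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix},\qquad\sigma=\pm1.$$
The index set $S$ of a block has $|S|=2=2\operatorname{rk}(S)$. Sparsity forces $S=E$. ∎

**Lemma 3.** *If $U$ is rigid, then $|E|\ge2\dim U$. If equality holds and $r=\dim U$, there are sets $\emptyset=S_0\subset S_1\subset\dots\subset S_r=E$ such that:*

1. *$|S_j|=2j$ and $\operatorname{rk}(S_j)=j$;*
2. *the space $U_j=\{u|_{S_j\setminus S_{j-1}}:u\in U,\ u|_{S_{j-1}}=0\}$ is spanned by $(1,-1)$;*
3. *if $u\in U$ and $u|_{S_j}$ is admissible, then $u|_{S_j}$ is integral.*

*Proof.* Put $f(S)=|S|-2\operatorname{rk}(S)$. For any $S$, the space $\{u|_{E\setminus S}:u\in U,\ u|_S=0\}$ has rank function $T\mapsto\operatorname{rk}(S\cup T)-\operatorname{rk}(S)$.

Let $S$ be a maximizer of $f$ of largest size. If $S\ne E$, then $f(S\cup T)<f(S)$ for every nonempty $T\subset E\setminus S$. The space just described is then sparse, with strict inequality also for its full index set. Lemma 2 gives a nonintegral admissible vector in it. Extending this vector by zero on $S$ contradicts rigidity. Hence $E$ maximizes $f$, and $f(E)\ge f(\emptyset)=0$.

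Now suppose $f(E)=0$, so that $f\le0$ everywhere. Take a maximal chain $\emptyset=S_0\subset\dots\subset S_q=E$ of sets on which $f$ vanishes. By maximality, each $U_j$ is sparse.

Suppose $u\in U$ is admissible on $S_{j-1}$. By adding vectors of $U$ that vanish on $S_{j-1}$, we can move $u|_{S_j\setminus S_{j-1}}$ through a translate of $U_j$. By Lemma 2 we can make it admissible. Repeating this step, any restriction that is admissible on a set of the chain extends to an admissible vector of $U$. Rigidity now gives statement 3.

In particular, $U_j$ contains no nonintegral admissible vector. By Lemma 2 it is spanned by $(1,1)$ or $(1,-1)$. The first case is excluded by the vector $(1/2,1/2)$. Statements 1 and 2 follow, with $q=r$. ∎

### A.2. Proof of Theorem 1

Write $r_j=p_j\phi_j$. Call a configuration $\mu'$ *compatible* with $G$ if
$$\psi_G(t)=\sum_jr_j'(t)e^{it^{\mathrm T}\mu_j'},\qquad\kappa(t)\le r_j'(t)\le1,$$
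for some functions $r_j'$ and some positive continuous $\kappa$. The centers of any representation are compatible. Our conclusions that $J'\ge J$ and that a simplex $\mu'$ must be a shear use only compatibility.

For every affine function $\ell$ with gradient $t$,
$$\sum_{j=1}^Jr_j(t)\sin\ell(\mu_j)=E\sin\ell(X)=\sum_{j=1}^{J'}r_j'(t)\sin\ell(\mu_j').\tag{A.2}$$

*The number of components.* Let
$$U=\big\{(\ell(\mu_1),\dots,\ell(\mu_J),-\ell(\mu_1'),\dots,-\ell(\mu_{J'}')):\ \ell\text{ affine}\big\}.$$
Apply (A.2) to $\pi\ell$. Since all coefficients are positive, $U$ is rigid. Lemma 3 gives
$$J+J'\ge2\dim U\ge2J,$$
which proves statement 1. If $\mu'$ is a simplex, then also $\dim U\ge J'$, and so $J=J'=\dim U$.

*The centers.* Take the chain from Lemma 3. Because $\operatorname{rk}(S_j)=j$, the set $S_j$ contains at most $j$ indices from each simplex, and hence exactly $j$. Number the centers so that $S_j\setminus S_{j-1}$ corresponds to $\mu_j$ and $\mu_j'$.

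Then $\mu_j'$ lies in the affine hull of $\mu_1,\dots,\mu_j$. Thus $\mu_j'=\sum_{i\le j}M_{ji}\mu_i$, with row sums one. Statement 2 of Lemma 3 gives $M_{jj}=1$.

We show by induction on $j$ that $M_{ji}\in2\mathbb Z$ for $i<j$. Choose an affine $\ell$ with $\ell(\mu_i)=1$, $\ell(\mu_j)=s$, and value zero at the other points of $\mu$. By the induction hypothesis, the corresponding vector is integral on $S_{j-1}$. Its next two coordinates are $(s,\,-s-M_{ji})$.

If $M_{ji}\notin2\mathbb Z$, some $s$ satisfies $\sin\pi s>0>\sin\pi(s+M_{ji})$. This contradicts statement 3 of Lemma 3. Hence $\mu'$ is a shear of $\mu$.

*The proportions.* For a representation, $r_j'$ is continuous and $r_j'(0)=p_j'$. Put $\ell=\epsilon\lambda_i(\cdot\,;\mu)$ in (A.2), divide by $\epsilon$, and let $\epsilon\to0$. This gives $p_i=\sum_jM_{ji}p_j'$.

*Finiteness.* Fix one of the finitely many numberings and argue downward in $j$. Suppose rows $j+1,\dots,J$ of $M$ have finitely many possibilities. Then so does $p_j'$, by the triangular system just obtained.

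By symmetry of the $j$th component, $\Pr(|X|\ge|\mu_j'|)\ge p_j'/2>0$. Hence $\mu_j'$ is bounded. It lies in the discrete set $\mu_j+\mathcal L$, so row $j$ also has finitely many possibilities.

*The converse.* Let $\eta$ be the product Laplace density. If $\alpha$ is a symmetric finite signed measure with compact support, then $|\alpha*\eta|\le C\eta$, and the same bound holds for the Fourier transforms. Therefore
$$\eta+\epsilon\,\alpha*\eta\ \text{ is, after normalization, an allowed shape for small }|\epsilon|.\tag{A.3}$$

By (2.1), there are points $\mu_j=x_0,x_1,\dots,x_{2N}=\mu_j'$, each the reflection of its predecessor through some $\mu_i$ with $i<j$. Consequently,
$$\delta_{\mu_j'}-\delta_{\mu_j}=\sum_{l=1}^{2N}(-1)^l(\delta_{x_{l-1}}+\delta_{x_l})=\sum_{i<j}\delta_{\mu_i}*\alpha_{ji},$$
where the signed measures $\alpha_{ji}$ are symmetric and finitely supported. It follows that
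$$\sum_j\epsilon^j\,\delta_{\mu_j'}*\eta=\sum_i\epsilon^i\,\delta_{\mu_i}*\Big(\eta+\sum_{j>i}\epsilon^{j-i}\alpha_{ji}*\eta\Big).$$
For small $\epsilon>0$, normalizing both sides gives the two representations. ∎

### A.3. Proofs of Corollary 1 and Proposition 1

*Reduced simplices.* Two reduced simplices cannot be nontrivial shears of each other. This proves statement 1 of Corollary 1.

The sum of squared edge lengths of a shear tends to infinity with $|M|$, locally uniformly in $\mu$. Being reduced is therefore locally a finite set of strict inequalities, and the class is open.

For an acute triangle, a nontrivial shear moves one vertex parallel to the opposite side, by at least twice the length of that side. This lengthens both edges at that vertex.

For (2.2), note that an edge of a shear is $\mu_i'-\mu_j'=\sum_lc_l\mu_l$, where $c\equiv e_i-e_j\pmod 2$ and $\sum_lc_l=0$. Either $c=\pm(e_i-e_j)$ and the length is unchanged, or $|c|^2\ge6$. In the second case the squared length is at least $6a>2b$, so the edge is longer. The second case occurs for $j=1$ whenever row $i$ of $M$ is nontrivial.

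*Condition (N).* Suppose that a nontrivial shear $\mu'$ is compatible. Let $i$ be the last column of $M$ with a nonzero off-diagonal entry. Then
$$M^{-1}e_i=e_i-\sum_{j>i}M_{ji}e_j,$$
and the entries of this vector are the values $\lambda_i(\mu_j;\mu')$.

Let $\ell_0$ be affine with $\ell_0(\mu_j)=\pi k_j$, where the $k_j$ are integers, $k_i$ is even, and $(-1)^{k_j}M_{ji}\ge0$ for $j>i$. Let $t$ be its gradient. Put $\ell=\ell_0+\epsilon\lambda_i(\cdot\,;\mu')$ in (A.2). Only the $i$th term on the right is nonzero. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
$$r_i(t)-\sum_{j>i}|M_{ji}|\,r_j(t)\ge\kappa(t)>0.$$
Thus $r_i(t)>2r_j(t)$ for any $j>i$ with $M_{ji}\ne0$.

With the parities of $k$ fixed, the part of $t$ parallel to the affine hull ranges over a translate of a lattice of full rank there. The orthogonal part is free. These gradients therefore meet every sufficiently large ball, which contradicts (N). ∎

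*Proof of Proposition 1.* Take all shapes equal to the product Laplace density. By (A.3), it suffices to find compactly supported symmetric signed measures $\alpha_j$ with
$$\sum_j\widehat\alpha_j(t)e^{it^{\mathrm T}\mu_j}=0.$$

For dependent centers, translate so that $\mu_1=0$. Choose $c\ne0$ with $\sum c_j=0$ and $\sum c_j\mu_j=0$. With $\operatorname{sinc}x=(\sin x)/x$, put
$$\widehat\alpha_j(t)=c_j\prod_{l\ne1,j}\operatorname{sinc}(t^{\mathrm T}\mu_l)\quad(j\ge2),\qquad\widehat\alpha_1(t)=-\sum_{j\ge2}\widehat\alpha_j(t)\cos(t^{\mathrm T}\mu_j).$$
The real part of the required identity holds by definition. The imaginary part is
$$\prod_{l\ge2}\operatorname{sinc}(t^{\mathrm T}\mu_l)\sum_jc_j\,t^{\mathrm T}\mu_j=0.$$
Since $\widehat\alpha_j(0)=c_j$, the new proportions are $p+\epsilon c$.

For the second statement, fix $\xi\ne0$ and put $\widehat\alpha_1(t)=\sin(t^{\mathrm T}\xi)\sin\{t^{\mathrm T}(\mu_2-\mu_3)\}$. Define $\widehat\alpha_2$ and $\widehat\alpha_3$ by cyclic permutation, and set the others to zero. The identity holds, and each $\alpha_j$ has total mass zero. ∎

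### A.4. Regularity conditions

**C1.** $E|X|<\infty$, and there is a $K$ such that $\phi_j\ge\kappa_K$ for all $j$.

**C2.** $E|X|^4<\infty$, and each $H_j$ has a positive continuously differentiable density $\eta_j$ with $\int|\nabla\eta_j|^2/\eta_j<\infty$.

The lower bound in C1 holds for all symmetric infinitely divisible laws and all normal scale mixtures, since these satisfy $\phi(t)\ge ce^{-C|t|^2}$.

### A.5. Proof of Theorem 2

**Lemma 4.** *If $E|X|<\infty$ and $\nu$ is a compatible simplex, then for some $L_0$ the Jacobian of $\{Eh_l(X;\cdot)\}_{l\le L_0}$ at $\nu$ has full column rank.*

*Proof.* These functions are continuously differentiable by dominated convergence. By finite dimensionality, it suffices to show that in each direction $\delta=(\delta_j)\ne0$ one of them has a nonzero derivative.

Let $t_\epsilon$ be the gradient of the affine function inside $h_l(\cdot\,;\nu+\epsilon\delta)$, and write $k=k^{(l)}$. By (A.2),
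$$Eh_l(X;\nu+\epsilon\delta)=-\sum_j(-1)^{k_j}r_j'(t_\epsilon)\sin(\epsilon\,t_\epsilon^{\mathrm T}\delta_j).\tag{A.4}$$

Choose an open cone on which $t^{\mathrm T}\delta_j$ has a fixed nonzero sign for each $\delta_j\ne0$. Choose the parities of $k$ to match these signs. As in A.3, the gradients $t_0$ with these parities meet every sufficiently large ball, so we can choose $l$ with $t_0$ in the cone. Then (A.4) is at most $-c\epsilon$ for some $c>0$ and all small $\epsilon>0$. ∎

We now prove the theorem. For each $K$, the function $D_K(\cdot\,;G)$ is continuous on $\mathcal B_K$, and $D_K(\cdot\,;G_n)$ converges to it uniformly almost surely. This follows from the locally uniform convergence of empirical characteristic functions.

Every zero of $D_K(\cdot\,;G)$ is compatible. By C1, $\mu$ is a zero for all large $K$. Let $K_0$ be the smallest $K$ for which there is a zero in $\mathcal B_K$, and let $\mathcal Z$ be the set of these zeros. By A.2, $\mathcal Z$ consists of shears of $\mu$. It is bounded, and hence finite.

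For $\nu\in\mathcal Z$ we have $E\,D_{K_0}(\nu;G_n)\le2n^{-1/2}$. For $K<K_0$, the minimum of $D_K(\cdot\,;G)$ is positive. Therefore $\Pr(\widehat K=K_0)\to1$, and $\operatorname{dist}(\widetilde\mu,\mathcal Z)\to0$ in probability. In particular, $\Pr(\widehat J=J)\to1$.

The minimized criterion is $O_p(n^{-1/2})$, so $G_nh_l(\cdot\,;\widetilde\mu)=O_p(n^{-1/2})$ for each fixed $l$. The same bound holds at every $\nu\in\mathcal Z$. The derivatives of $h_l$ are locally dominated by a multiple of $1+|x|$, so the sample Jacobians converge locally uniformly. Lemma 4 and the mean value theorem now give
$$\operatorname{dist}(\widetilde\mu,\mathcal Z)=O_p(n^{-1/2}).$$

Under either uniqueness condition, A.3 shows that $\mathcal Z$ contains only renumberings of $\mu$. The result for $\widetilde p$ follows from $p=\lambda(EX;\mu)$ and the smoothness of $\lambda$. ∎

### A.6. Proof of Theorem 3

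*The tangent space.* Under C2 the model is differentiable in quadratic mean in $\beta$, because the model with observed labels is. Its score $S$ has blocks
$$S_{\mu_j}=-\frac{p_j\nabla\eta_j(x-\mu_j)}{g(x)},\qquad S_{p_j}=\frac{\eta_j(x-\mu_j)-\eta_J(x-\mu_J)}{g(x)}.$$

Let $\Lambda$ be the tangent space for the shapes. Let $\mathcal O$ be the set of functions in $L^2(G)$ that satisfy (3.1). We claim that, among functions with mean zero,
$$\Lambda^\perp=\mathcal O+\operatorname{span}\{\lambda_j-p_j:j<J\}.\tag{A.5}$$
The right side is orthogonal to $\Lambda$, because the score of a path of symmetric densities is even and has mean zero.

For the converse, we need paths that keep the characteristic function positive. Let $b$ be smooth, even and compactly supported, with $\int b=0$. Let $q(x)=\prod_l(1-|x_l|)_+^2$. Its Fourier transform is
$$\widehat q(t)=\prod_l\frac{4(t_l-\sin t_l)}{t_l^3}\ge c(1+|t|)^{-2d}.$$
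Put
$$\gamma_\epsilon=\sup\big\{|\widehat b(t)|/\widehat q(t):\ |\epsilon\widehat b(t)|>\phi_j(t)/2\big\},\qquad\sup\emptyset=0.$$
Since $\phi_j$ is positive and continuous and $\widehat b$ decays rapidly, $\gamma_\epsilon\to0$ as $\epsilon\to0$.

For small $|\epsilon|$, the function $\eta_j+\epsilon b+|\epsilon|\gamma_\epsilon q$ is positive, and its transform is at least $\phi_j/2$. After normalization it gives a path in the model with score $p_jb(x-\mu_j)/g(x)$.

If $a$ is orthogonal to all these scores, then $a(x)+a(2\mu_j-x)=2c_j$ almost everywhere, for some constants $c_j$. Hence $a-\sum_jc_j\lambda_j\in\mathcal O$. The condition $Ea=0$ gives $\sum_jc_jp_j=0$. This proves (A.5).

*The efficient score for the centers.* Orthogonality to the scores $S_{p_j}$ further forces all $c_j$ to vanish. We must therefore project $S_{\mu_j}$ on $\mathcal O$.

Formula (5.1) is the conditional expectation of $S_{\mu_j}$ given $X$ modulo $\mathcal L$, so it is the projection on all periodic functions. Its numerator is odd and its denominator is even about every center. It thus belongs to $\mathcal O$ and is the required projection.

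*Completeness of the family.* Suppose $a\in\mathcal O$ is orthogonal to every $h_l=\sin\ell_l$. The function $a\cos\ell_l$ satisfies (3.1), so it also has mean zero. Therefore $E\{a(X)e^{i\ell_l(X)}\}=0$ for all $l$.

The gradients of the $\ell_l$ are dense in the dual group of $\mathbb R^d/\mathcal L$. Hence the image of the measure $a\,dG$ on this quotient is zero. Since $a$ is periodic, $a=0$.

It follows that $h_0,h_1,\dots$ span a dense subspace of $\Lambda^\perp$. The efficient score $S_{\rm eff}$ is the projection of $S$ on $\Lambda^\perp$.

*Nonsingularity.* Integration by parts, together with (A.4) and the linearity of $h_0$ in $x$, gives
$$A:=E(\partial h/\partial\beta^{\mathrm T})=-E(hS^{\mathrm T}).$$
If $v^{\mathrm T}S_{\rm eff}=0$, then $Av=0$ for every $L$. By Lemma 4, the coordinates of $v$ corresponding to the centers vanish. The rows corresponding to $h_0$ then show that $v=0$.

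*The estimator.* Put $B=E(hh^{\mathrm T})+L^{-1}I$ and $S_L=-A^{\mathrm T}B^{-1}h$. For each coordinate $S^{(m)}$ of $S$, the corresponding coordinate of $S_L$ is $c^{\mathrm T}h$, where $c$ minimizes
$$E(S^{(m)}-c^{\mathrm T}h)^2+|c|^2/L .$$
By completeness, the minimum tends to $E(S^{(m)}-S^{(m)}_{\rm eff})^2$. Hence $S_L\to S_{\rm eff}$ in $L^2(G)$, and
$$A^{\mathrm T}B^{-1}A=E(S_LS^{\mathrm T})\to\mathcal I.$$

Let $R_n$ denote any term that is $O_p(L^Cn^{-1/2})$ for some constant $C$. Near $\beta$, the first and second derivatives of $h_l$ are bounded by multiples of $(1+l)(1+|x|)$ and $(1+l)^2(1+|x|)^2$, respectively. Theorem 2, the fourth moment condition and Taylor's formula give
$$\widehat A=A+R_n,\qquad\widehat B=B+R_n,\qquad G_nh(\cdot\,;\beta)=R_n,$$
$$G_nh(\cdot\,;\widetilde\beta)=G_nh(\cdot\,;\beta)+\widehat A(\widetilde\beta-\beta)+n^{-1/2}R_n .$$

The norms of $B^{-1}$ and $\widehat B^{-1}$ are at most $L$, and the norm of $A$ is polynomial in $L$. Since $L=\lceil\log n\rceil$, substitution yields
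$$\sqrt n(\widehat\beta-\beta)=(A^{\mathrm T}B^{-1}A)^{-1}\sqrt n\,G_nS_L+o_p(1).$$
Finally, $\sqrt n\,G_n(S_L-S_{\rm eff})$ has mean zero and variance tending to zero. This proves the expansion, and the central limit theorem gives the limit law. ∎
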